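# Posterior Contraction Rates for Sparse Kolmogorov–Arnold Networks in Compositional Besov Spaces at Almost Every Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Oh, Lee, Lin and Lee (2026) obtained a posterior contraction rate for sparse Bayesian Kolmogorov–Arnold networks (KANs) over compositions of anisotropic Besov functions. Its exponent contains the product of the Hölder exponents of the outer layers, so it can decay exponentially in the number of layers. We determine how far this rate can be improved outside small exceptional sets. Insert arbitrarily small biases between the layers of a composition. For almost every value of the biases, the adaptive spike-and-slab posterior contracts at a rate in which the product is replaced by a composition of explicit concave maps. If the outer layers have smoothness at least one, the new exponent has a lower bound independent of the number of layers. More generally, we find the exponent for biases drawn from a law of any dimension $\kappa\in[0,1]$, and $\kappa=0$ gives the known rate. Lower bounds valid for every estimator show that all these exponents are optimal for sufficiently wide compositions. For two layers with a univariate outer function, we obtain a sharp bound on the Hausdorff dimension of the biases at which a given rate cannot be improved.

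## 1 Introduction

Kolmogorov–Arnold networks place a trainable spline on every edge (Liu et al., 2024). Oh et al. (2026) proved that spike-and-slab priors on KANs of fixed depth give near-minimax posteriors over anisotropic Besov spaces. For a composition of $J$ such functions, their rate is $n^{-s/(2s+1)}$ up to a logarithm, where
$$
s=\min_j\ \tilde s_j\prod_{k>j}(\alpha_k\wedge1). \tag{1}
$$
Here $\tilde s_j$ is the intrinsic smoothness of layer $j$, and $\alpha_k>0$ is the Hölder exponent that the Besov embedding theorem gives for layer $k$.

Exponents of this form are standard in compositional regression. For Hölder layers, see Juditsky et al. (2009) and Schmidt-Hieber (2020). For Besov layers, Suzuki and Nitanda (2021) proved upper and lower bounds, Lee et al. (2025) treated Bayesian ReLU networks, and Yang and Fan (2026) sharpened the approximation theory. These are worst-case results. For a single Besov function, the worst-case rate is also the generic rate of standard estimators (Fraysse, 2013).

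Compositions behave differently. A Besov function is as rough as its Hölder exponent allows only on a small set, and (1) is attained when the preceding layers send much of the design close to that set. A small shift destroys this alignment. For five bivariate layers of $L^2$-smoothness $3/2$, formula (1) gives the rate $n^{-3/70}$. We show that the rate is $n^{-3/10}$, up to logarithms, for almost every choice of shifts. This is the rate for a single layer.

Several ideas that we use have precedents. Perturbing a worst-case instance is the principle of smoothed analysis (Spielman and Teng, 2004). Our concave maps are scaling functions in the sense of multifractal analysis (Jaffard, 2000), and scaling functions are known to compose under independent time changes (Mandelbrot et al., 1997). Aubry et al. (2013) study traces of Besov functions on almost every translate of a subspace. Hinz et al. (2022) control compositions with rough outer functions through occupation measures. Jumps along smooth boundaries are treated by Petersen and Voigtlaender (2018) and Imaizumi and Fukumizu (2022). We have not found the rates below in this literature.

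We make three contributions. First, we prove a contraction theorem for biases of every dimension $\kappa\in[0,1]$, using one prior for all $\kappa$. Second, we construct a fixed composition on which a given estimator does no better, for almost every bias and all large $n$. Third, we compute the largest possible dimension of the exceptional set for two layers.

## 2 Model assumptions and setup

**Notation.** We write $|\cdot|$ for the maximum norm of a vector and for the volume of a set, and $x_+=x\vee0$. Boxes have sides parallel to the axes. Constants in $\lesssim$ and $\asymp$ may depend on the fixed parameters of the model and the prior.

**Regression model.** The data $\mathcal D_n$ consist of $n$ independent pairs with $X_i\sim P_X$ on $[0,1]^d$ and $Y_i\mid X_i\sim N(f_\star(X_i),\sigma_0^2)$. Their law is $P_{f_\star}$, and $\|\cdot\|$ is the norm of $L^2(P_X)$. The posterior *contracts at rate* $\bar\epsilon_n$ if, for every $C_n\to\infty$,
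$$
\Pi\big(\|f-f_\star\|+|\sigma^2-\sigma_0^2|>C_n\bar\epsilon_n\mid\mathcal D_n\big)\to0\quad\text{in }P_{f_\star}\text{-probability}.
$$

### 2.1 Sparse Bayesian Kolmogorov–Arnold networks

We use the adaptive prior of Oh et al. (2026), with depth $L$ and weight exponent $\beta$ as parameters. Each node sums its incoming edges. Each edge is a linear combination of $\operatorname{SiLU}$ and B-splines of degree $m$.

The network of size $N$ has width $2dN$. Its first layer has a fixed grid covering $[0,1]$. Its other layers have knots spaced $1/2$ apart on $[-\lceil2B(N)\rceil,\lceil2B(N)\rceil]$, where $B(N)=B_0N^\beta$ and $B_0\ge m+2$. The number $T(N)$ of coefficients is polynomial in $N$.

The prior draws $N$ with probability proportional to $e^{-\lambda N\log N}$. It then selects $S(N)=\lceil S_0N\rceil\wedge T(N)$ coefficients uniformly and sets the others to zero. The selected coefficients are drawn independently from a density $\pi_N$ with
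$$
\inf_{|x|\le B(N)+1}\pi_N(x)\ge c_1N^{-c_2},\qquad \int_{|x|>y}\pi_N(x)\,dx\le c_3e^{-c_4(y/N^\beta)^{c_5}}\quad(y>0).
$$
All constants are positive. The regression function $f$ is the network output $f_\theta$ clipped to $[-1,1]$. Independently, $\sigma^2$ has a density supported on $[\underline\sigma^2,\overline\sigma^2]$ and bounded away from zero there.

### 2.2 Anisotropic Besov spaces

Let $0<p\le\infty$ and $\mathbf s\in(0,\infty)^t$. Write $\underline s$ and $\bar s$ for the smallest and largest entries of $\mathbf s$, and order the coordinates so that $s_1=\underline s$. Put
$$
a_i=\frac{\underline s}{s_i},\qquad t^*=\sum_ia_i,\qquad \tilde s=\frac{\underline s}{t^*},\qquad \alpha=\underline s-\frac{t^*}p,\qquad r=\lfloor\bar s\rfloor+1 .
$$
A *$w$-box* has sides $w^{a_1},\dots,w^{a_t}$, and hence volume $w^{t^*}$. The space $\mathcal B_p^{\mathbf s}=\mathcal B^{\mathbf s}_{p,\infty}([0,1]^t)$ consists of the functions $g\in L^p$ such that
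$$
\|\Delta_h^rg\|_{L^p}\lesssim w^{\underline s}\quad\text{whenever }w>0\text{ and }|h_i|\le w^{a_i}\text{ for all }i .
$$
The difference $\Delta_h^rg(y)$ is set to zero if $y+rh$ leaves the cube. This space contains $\mathcal B^{\mathbf s}_{p,q}$ for every $q$. We use Borel representatives, and continuous ones when $\alpha>0$.

### 2.3 Compositions with biases

Fix $J\ge2$, widths $d_0=d,d_1,\dots,d_J=1$, smoothness vectors $\mathbf s^{(k)}\in(0,\infty)^{t_k}$, and any $\tau\in(0,1/8]$. The quantities derived from $\mathbf s^{(k)}$ are written $\underline s_k,\tilde s_k,\alpha_k$, and so on.

**Definition 2.1.** A *model* $F$ consists of layers $g_k:[0,1]^{d_{k-1}}\to[0,1]^{d_k}$ for $k\le J$, and affine *links* $A_k:[0,1]^{d_k}\to[0,1-\tau]^{d_k}$ for $k<J$. Each coordinate of $g_k$ is a function in $\mathcal B_p^{\mathbf s^{(k)}}$ of $t_k$ distinct inputs. For biases $b=(b_1,\dots,b_{J-1})$ with $b_k\in[0,\tau]^{d_k}$, define
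$$
Z_1=x,\qquad Z_{k+1}=A_k(g_k(Z_k))+b_k,\qquad f_b(x)=g_J(Z_J). \tag{2}
$$

If the links are diagonal, every $f_b$ lies in the compositional class of Oh et al. Conversely, a member of that class with output in $[0,1]$ and hidden values in $[0,1-\tau]$ is of this form with $b=0$. General links also allow sums and scaled rotations between layers.

**Definition 2.2.** For $\kappa\in[0,1]$, a law of $b$ is *$\kappa$-diffuse* if all coordinates are independent and each falls in any interval $I$ with probability $O(|I|^\kappa)$.

Point masses are $0$-diffuse and the uniform law is $1$-diffuse. Cantor measures give the intermediate cases.

## 3 Main results

**Assumptions.** Fix $\kappa\in[0,1]$.

- **(A1)** $P_X$ has a bounded density, and $0<\underline\sigma<\sigma_0<\overline\sigma<\infty$.
- **(A2)** $\tilde s_k>(1/p-1/2)_+$ for all $k$. If $\kappa<1$, then also $\alpha_k>0$ for $k\ge2$.
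- **(A3)** $m\ge2$ and $\bar s_k<\min\{m,m-1+1/p\}$ for all $k$.

For $\kappa<1$ these are the assumptions of Oh et al., without their exclusion of $\alpha_k=1$. For $\kappa=1$ the outer layers need not be continuous.

Put $\gamma_k=\alpha_k+\kappa t_k^*/p$, and define the *scaling function* of layer $k$ by
$$
\zeta_k(u)=\min\big\{u,\ \gamma_k(u\wedge p)+(\alpha_k)_+(u-p)_+\big\}. \tag{3}
$$
Starting from the output, set
$$
u_J=2,\qquad u_{k-1}=\zeta_k(u_k),\qquad s^*_\kappa=\min_k\frac{\tilde s_ku_k}2,\qquad \epsilon_n=n^{-s^*_\kappa/(2s^*_\kappa+1)}. \tag{4}
$$
When $\kappa=0$ we have $\zeta_k(u)=(\alpha_k\wedge1)u$, so $s_0^*$ is exactly (1).

**Proof strategy.** A true composition and its approximation receive the same bias, so their discrepancy at the input of a layer does not depend on that bias. Averaging over the bias bounds the $u$-th moment of the outgoing error by the $\zeta_k(u)$-th moment of the incoming error. This gives the recursion (4). For the lower bound, we build one layer for each linear piece of $\zeta_k$, and arrange that a small perturbation passes through all these layers with the predicted size and probability.

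### 3.1 Contraction at almost every bias

**Theorem 3.1 (Upper bound).** Assume (A1)–(A3). There are $L_0$ and $\beta_0$, depending only on $p$ and the smoothness vectors, such that the following holds for the prior of Section 2.1 with any $L\ge L_0$ and $\beta\ge\beta_0$. For every model $F$, there is a Borel set $\mathcal G_\kappa$ of biases that has probability one under every $\kappa$-diffuse law. If $b\in\mathcal G_\kappa$ and $f_\star=f_b$, the posterior contracts at rate $\epsilon_n(\log n)^J$.

*Proof.* See Appendix C.

**Corollary 3.2 (No decay with depth).** If $\underline s_k\ge1$ for all $k\ge2$, then the exponent at Lebesgue-almost every bias satisfies
$$
s_1^*\ge\big(1\wedge\tfrac p2\big)\min_k\tilde s_k .
$$

*Proof.* For $\kappa=1$ we have $\gamma_k=\underline s_k\ge1$, so $\zeta_k(u)\ge u\wedge p$. Hence $u_k\ge2\wedge p$ for all $k$. ∎

**Example 3.3.** Let $p=2$ and $\mathbf s^{(k)}=(3/2,3/2)$ for all $k$. Then
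$$
s^*_\kappa=\tfrac34\min\{1,\tfrac12+\kappa\}^{J-1}.
$$
The exponential loss disappears exactly when $\kappa\ge1/2$.

**Example 3.4.** Let $p=1$, and let all layers be univariate with smoothness $5/4$. Then $s_0^*=\frac54\,4^{1-J}$. For $\kappa=1$ we have $\zeta_k(u)=\min\{u,1+u/4\}$, so $s_1^*=\frac56+\frac5{12}4^{1-J}$. Thus for $p<2$ the exponent need not be a product over layers.

### 3.2 Matching lower bounds

Estimators in this section may be randomized, so a draw from a posterior is an estimator. They may also depend measurably on $b$ and $\sigma_0$.

**Theorem 3.5 (Lower bound).** Assume (A2), let $P_X$ be uniform, and let $d_0=\dots=d_{J-1}\ge D_0$, where $D_0$ depends only on the smoothness vectors. Fix $\varepsilon>0$ and put
$$
\underline\epsilon_n=\begin{cases}\epsilon_n(\log n)^{-J-1},&\kappa=1,\\ \epsilon_nn^{-\varepsilon},&\kappa<1.\end{cases}
$$
There is a $\kappa$-diffuse law $\mu$, uniform if $\kappa=1$, with the following property. For every sequence of estimators $\hat f_n$, there is a model $F$, not depending on $n$, such that
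$$
P_{f_b}\big(\|\hat f_n-f_b\|\le\underline\epsilon_n\big)\to0\quad\text{for }\mu\text{-almost every }b .
$$
The Besov norms of its layers are bounded independently of the estimators. If $p\ge2$, the links are diagonal and width $\max_kt_k$ suffices.

*Proof.* See Appendix D.

**Remark 3.6.** For discontinuous outer layers, no uniform rate holds at every bias. Take $p<\infty$, $g_2=\mathbf 1_{(1/4,1]}\in\mathcal B_p^{1/p}$, $A_1(y)=y/2$ and $b=0$. Let $g_1$ be $1/2$ plus tiny smooth bumps of arbitrary signs, one filling each cell of a grid. Then $f_b$ is the indicator of an arbitrary union of cells. The grid may be arbitrarily fine, so no estimator is uniformly consistent.

### 3.3 The dimension of the exceptional set

Let $J=2$, $t_2=1$, $p<\infty$ and $\alpha_2>0$. Only one coordinate of the bias matters, so we regard $b$ as a point of $[0,\tau]$. Let $\mathcal X(F,s)$ be the set of biases at which the posterior does not contract at rate $n^{-s'/(2s'+1)}$ for any $s'>s$.

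**Corollary 3.7.** Under the assumptions of Theorems 3.1 and 3.5, for $s_0^*\le s<s_1^*$,
$$
\sup_F\ \dim_H\mathcal X(F,s)=(p\vee2)\Big(\frac s{\tilde s_1}-\alpha_2\Big).
$$
In particular, if $s_0^*<s_1^*$, the exponent (1) is improved at every bias outside a set of Hausdorff dimension zero.

*Proof.* By (4),
$$
s_\kappa^*=\min\big\{\tilde s_2,\ \tilde s_1,\ \tilde s_1(\alpha_2+\kappa/(p\vee2))\big\}.
$$
Let $\kappa_s\in[0,1)$ be the claimed dimension.

If $\kappa>\kappa_s$, then $s^*_\kappa>s$, so $\mathcal X(F,s)$ lies in the complement of $\mathcal G_\kappa$. This Borel set carries no $\kappa$-diffuse law. By Frostman's lemma (Mattila, 1995, Theorem 8.8), its $\kappa$-dimensional Hausdorff measure is zero.

If $\kappa<\kappa_s$, then $s^*_\kappa<s$. Apply Theorem 3.5 to a posterior draw, with $\varepsilon$ small. It gives a model for which $\mathcal X(F,s)$ has full $\mu$-measure, and hence dimension at least $\kappa$. ∎

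## 4 Conclusion and discussion

The known compositional exponent is one endpoint of a family of optimal exponents, indexed by the dimension of the bias law. A single sparse KAN prior attains the whole family. At the Lebesgue endpoint, outer layers of smoothness at least one cause no exponential loss with depth.

Some questions remain. For $p<2$ our lower bound uses links that add coordinates together, and we have not determined the exponent for diagonal links or narrow models in that range. The logarithmic factors are not optimized. Our constants also deteriorate as $\tau\to0$, so the results do not describe biases whose range shrinks with $n$.

## Appendix A. Preliminaries

We use four results of Oh et al. (2026).

**(K1)** Let $g\in\mathcal B_p^{\mathbf s}$ take values in $[0,1]$. Suppose $\bar s<\min\{m,m-1+1/p\}$, $\varrho\in\{2,\infty\}$ and $\tilde s>(1/p-1/\varrho)_+$. For each integer $M\ge1$ there is a KAN $\hat g:[0,1]^t\to[0,1]$ with $\|g-\hat g\|_{L^\varrho}\lesssim M^{-\tilde s}$. It has depth $5+2\lceil\log_2t\rceil$, width $O(M)$, and $O(M)$ nonzero coefficients of size $O(M^{\beta'})$, where $\beta'=\beta'(\mathbf s,p,\varrho)>0$. It can be realized on any half-integer grid of range at least $CM^{\beta'}$, starting from the input layer or from a hidden layer. This is their Lemmas B.6 and B.7 and Remark B.5, as combined in the proof of their Lemma B.9.

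**(K2)** An affine map with bounded entries, on a unit cube of fixed dimension, is realized exactly by one KAN layer with $O(1)$ nonzero coefficients of size $O(1)$ (their Lemma B.1).

**(K3)** If two networks of size $N$ have coefficients bounded by $B\ge1$, then $\|f_\theta-f_{\theta'}\|_\infty\lesssim(NB)^L|\theta-\theta'|$ (their Corollary B.14).

**(K4)** Let $|f_\star|\le1$, $\bar\epsilon_n\to0$ and $n\bar\epsilon_n^2\ge\log n$. Suppose that
$$
-\log\Pi\big(\|f-f_\star\|\le\bar\epsilon_n/2,\ |\sigma-\sigma_0|\le\bar\epsilon_n/2\big)\lesssim n\bar\epsilon_n^2 .
$$
Suppose also that for every $C$ there are sets $\mathcal F_n$ with $\Pi(\mathcal F_n^c)=o(e^{-Cn\bar\epsilon_n^2})$ whose $\bar\epsilon_n$-entropy in the supremum norm is $O(n\bar\epsilon_n^2)$. Then the posterior contracts at rate $\bar\epsilon_n$ (their Lemma C.1; see also Ghosal and van der Vaart, 2017, Chapter 8).

We also use Whitney's inequality in averaged form (DeVore and Popov, 1988; DeVore and Sharpley, 1993). For a box $Q\subset[0,1]^t$ with sides $\ell_i$, and polynomials $P$ of total degree less than $r$,
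$$
\min_P\|g-P\|^p_{L^p(Q)}\le\frac{C(t,r,p)}{|Q|}\int_{\{|h_i|\le\ell_i\ \forall i\}}\|\Delta^r_hg\|^p_{L^p(Q)}\,dh. \tag{5}
$$
The version for boxes follows from the version for cubes by rescaling. Here and below, integrals and sums of $p$-th powers become suprema when $p=\infty$.

## Appendix B. Auxiliary results

### B.1 Averaged translations

**Lemma B.1.** Let $g\in\mathcal B_p^{\mathbf s}$ take values in $[0,1]$, and suppose that $\kappa=1$ or $\alpha>0$. Let $\mu$ be a probability measure with $\mu(Q)\le K|Q|^\kappa$ for all boxes $Q$. Let $v\ne0$ be such that $y$ and $y+v$ lie in $[0,1]^t$ for $\mu$-almost every $y$. Then, for $0<u\le2$ and $\zeta$ as in (3),
$$
\int|g(y+v)-g(y)|^u\,d\mu(y)\lesssim|v|^{\zeta(u)}\log^2(e/|v|).
$$
The constant is independent of $v$, and depends on $\mu$ only through $K$.

*Proof.* *Step 1: Decomposition.* For $\nu\ge0$, put $w=2^{-\nu}$ and divide the $i$-th side of the cube into $2^{\lfloor\nu a_i\rfloor}$ equal parts. These grids are nested. Their cells have volume $\asymp w^{t^*}$ and sides at least $w$.

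For a cell $Q$, let $Q^+$ be the box formed by the cells touching $Q$. Let $P_Q$ be a best $L^p(Q^+)$ approximation to $g$ of degree less than $r$, and put $e_Q=|Q|^{-1/p}\|g-P_Q\|_{L^p(Q^+)}$. Summing (5) over the boxes $Q^+$, which have bounded overlap, gives
$$
\|(e_Q)_Q\|_{\ell^p}\lesssim w^{\underline s-t^*/p}=w^\alpha .
$$
Equivalence of quasi-norms on polynomials gives $|P_Q|\lesssim1$ on $Q^+$.

Choose a partition of unity $(\phi_Q)$ on the cube, with $\phi_Q$ supported in $Q^+$ and $O(1/w)$-Lipschitz. Put $S_\nu=\sum_Q\phi_QP_Q$ and $g^{(0)}=S_0$. For $\nu\ge1$, put
$$
g^{(\nu)}=S_\nu-S_{\nu-1}=\sum_{Q,Q'}\phi_Q\phi_{Q'}(P_Q-P_{Q'}),
$$
where $Q$ has level $\nu$ and $Q'$ has level $\nu-1$.

If a term is nonzero, the box $Q^+\cap Q'^+$ contains a cell of level $\nu$. On this box, equivalence of quasi-norms gives $|P_Q-P_{Q'}|\lesssim1\wedge(e_Q+e_{Q'})$. The gradient satisfies the same bound divided by $w$. Each cell occurs in boundedly many nonzero terms. Therefore
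$$
g^{(\nu)}=\sum_lc_l\psi_l,\qquad\|c\|_{\ell^p}\lesssim w^\alpha,\qquad\|c\|_{\ell^\infty}\lesssim w^{\alpha_+}. \tag{6}
$$
Here $|\psi_l|\le1$, each $\psi_l$ is $O(1/w)$-Lipschitz, and their supports lie in boxes $R_l$ of volume $O(w^{t^*})$ with bounded overlap.

Since $\|g-S_\nu\|_{L^p}\lesssim2^{-\nu\underline s}$, the series $\sum_\nu g^{(\nu)}$ converges to $g$ Lebesgue-almost everywhere. If $\alpha>0$, it converges uniformly by (6), so it equals $g$ everywhere. Under either hypothesis, it represents $g$ at both $y$ and $y+v$ for $\mu$-almost every $y$.

*Step 2: One level.* Put $m_l=\mu(R_l\cup(R_l-v))$. Then $m_l\lesssim w^{\kappa t^*}$ and $\sum_lm_l\lesssim1$, so (6) gives $\sum_l|c_l|^pm_l\lesssim w^{\gamma p}$. Use Hölder's inequality if $u\le p$, and the $\ell^\infty$ bound if $u>p$. We obtain
$$
\sum_l|c_l|^um_l\lesssim w^{\gamma(u\wedge p)+\alpha_+(u-p)_+}\le w^{\zeta(u)} .
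$$
By bounded overlap and $\zeta(u)\le u$,
$$
\int|g^{(\nu)}(y+v)-g^{(\nu)}(y)|^u\,d\mu\lesssim\Big(1\wedge\frac{|v|}w\Big)^uw^{\zeta(u)}\le(w\wedge|v|)^{\zeta(u)} .
$$

*Step 3: Summation.* There are $O(\log(e/|v|))$ levels with $w\ge|v|$, and the bounds for the other levels decrease geometrically. Sum them by subadditivity if $u\le1$, and by Minkowski's inequality if $1<u\le2$. ∎

**Corollary B.2.** Assume (A2), and let $b$ be $\kappa$-diffuse. Let $k\ge2$, and let $(V,V')$ be a pair of random points of $[0,1-\tau]^{d_{k-1}}$ independent of $b_{k-1}$. Uniformly in $0<\delta\le1/2$,
$$
\mathbb E|g_k(V+b_{k-1})-g_k(V'+b_{k-1})|^{u_k}\lesssim\log^2(1/\delta)\,\big(\mathbb E|V-V'|^{u_{k-1}}+\delta\big).
$$

*Proof.* Condition on $(V,V')$ and apply Lemma B.1 to each coordinate of $g_k$. If $|v|^{u_{k-1}}\ge\delta^2$, then $\log(e/|v|)\lesssim\log(1/\delta)$. Otherwise $|v|^{u_{k-1}}\log^2(e/|v|)\lesssim|v|^{u_{k-1}/2}\le\delta$. ∎

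### B.2 Sums of bumps

**Lemma B.3.** Let $w$ run through a decreasing geometric sequence in $(0,1]$. Let $G_w$ be smooth functions on $[0,1]^t$, at most one of which is nonzero at each point. Suppose that $|\partial^{\mathbf i}G_w|\lesssim w^{\eta-\mathbf i\cdot\mathbf a}$ for all multi-indices $\mathbf i$ of order at most $r$. Suppose that the support of $G_w$ is covered by $K_w$ many $w$-boxes, where
$$
w^\eta K_w^{1/p}\lesssim w^\alpha. \tag{7}
$$
Then $\sum_wG_w\in\mathcal B_p^{\mathbf s}$, with norm controlled by the constants in these bounds.

*Proof.* Let $|h_i|\le\rho^{a_i}$ for all $i$. The function $\Delta_h^rG_w$ vanishes outside a set of volume $(r+1)K_ww^{t^*}$. By Taylor's formula, it is bounded by a constant times $w^\eta(1\wedge\rho/w)^{r\underline s/\bar s}$. Hence (7) gives
$$
\|\Delta_h^rG_w\|_{L^p}\lesssim w^{\underline s}(1\wedge\rho/w)^{r\underline s/\bar s}.
$$
Since $r>\bar s$, these bounds decrease geometrically on both sides of $w=\rho$. Summing their $(p\wedge1)$-th powers gives $\|\Delta_h^r\sum_wG_w\|_{L^p}\lesssim\rho^{\underline s}$. ∎

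## Appendix C. Proof of Theorem 3.1

Write $s=s^*_\kappa$.

*Step 1: Approximation on average.* For $M\ge2$, approximate each coordinate of $g_k$ by (K1). Use $\varrho=2$ if $k=1$ or $\kappa=1$, and $\varrho=\infty$ otherwise. Call the resulting layers $\hat g_k$. Define $\hat Z_k$ and $\hat f_{b,M}$ by (2), with these layers and the same links and biases.

Let $X\sim P_X$ be the input, and let $b$ be independent of $X$ and $\kappa$-diffuse. If $k=1$ or $\kappa=1$, then $\hat Z_k$ has a bounded density. In the other cases the approximation is uniform. Since $u_k\le2$, in all cases
$$
\mathbb E|g_k(\hat Z_k)-\hat g_k(\hat Z_k)|^{u_k}\lesssim M^{-\tilde s_ku_k}\le M^{-2s}.
$$

Put $e_k=\mathbb E|g_k(Z_k)-\hat g_k(\hat Z_k)|^{u_k}$, so that $e_1\lesssim M^{-2s}$. The pair $(Z_k-b_{k-1},\hat Z_k-b_{k-1})$ is independent of $b_{k-1}$, and $A_{k-1}$ is Lipschitz. Corollary B.2 with $\delta=M^{-2s}/2$, together with the preceding display, gives
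$$
e_k\lesssim(\log M)^2(e_{k-1}+M^{-2s}).
$$
Consequently
$$
\mathbb E_b\|f_b-\hat f_{b,M}\|^2=e_J\lesssim M^{-2s}(\log M)^{2J-2}. \tag{8}
$$

*Step 2: The good biases.* Define
$$
\mathcal G_\kappa=\Big\{b:\ \sum_{l\ge1}2^{2sl}\,l^{-2J}\,\|f_b-\hat f_{b,2^l}\|^2<\infty\Big\}.
$$
This Borel set does not depend on the law of $b$. By (8), it has probability one under every $\kappa$-diffuse law.

Fix $b\in\mathcal G_\kappa$. Put $\bar\epsilon_n=\epsilon_n(\log n)^J$, and let $M_n$ be the least power of two exceeding $n^{1/(2s+1)}$. Then $\|f_b-\hat f_{b,M_n}\|=o(\bar\epsilon_n)$.

*Step 3: Prior mass.* Let $L_0=\sum_k(6+2\lceil\log_2t_k\rceil)$. Let $\beta_0$ be the largest $\beta'$ in (K1) over all layers and all admissible $\varrho$. Realize the links and biases by (K2), and append identity layers to reach depth $L$. For a large constant integer $C'$, the function $\hat f_{b,M_n}$ is then a network of size $N_n=C'M_n$. It has at most $S(N_n)$ nonzero coefficients, all bounded by $B(N_n)$.

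Enlarge its support to $S(N_n)$ positions. By (K3), changing these coefficients by at most $n^{-C''}$ changes the function by at most $1/n$, provided $C''$ is large. The size $N_n$, this support, and these coefficient intervals each have conditional prior probability at least $e^{-O(N_n\log n)}$. The condition on $\sigma$ has probability $\gtrsim\bar\epsilon_n$. Since $N_n\log n\lesssim n\bar\epsilon_n^2$, the first condition of (K4) holds.

*Step 4: Sieve.* For a constant $K$, put $\bar N=\lceil Kn\bar\epsilon_n^2/\log n\rceil$. For large $n$ we have $n^{1/(2s+1)}\le\bar N\le n$. Let $\mathcal F_n$ consist of the clipped networks of size $N\le\bar N$ with at most $S(N)$ nonzero coefficients, all bounded by $n^K$.

Counting supports and discretizing coefficients with (K3) bounds the entropy by $O(\bar N\log n)=O(n\bar\epsilon_n^2)$. Moreover,
$$
\Pi(\mathcal F_n^c)\lesssim e^{-\lambda\bar N\log\bar N}+\bar N\exp\big(-c_4n^{(K-\beta)c_5}\big).
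$$
For any given $C$, this is $o(e^{-Cn\bar\epsilon_n^2})$ once $K$ is large. Now apply (K4). ∎

## Appendix D. Proof of Theorem 3.5

Let $j$ attain the minimum in (4), and write $s=s^*_\kappa=\tilde s_ju_j/2$. As in Schmidt-Hieber (2020), we hide small bumps in layer $j$. We must construct outer layers that amplify these bumps at every bias in the support of $\mu$.

Put $R=1+\max_kr_k$ and $\bar t=\max_kt_k$, and let $D_0=\bar t(1+JR)$. Fix a smooth function $\varphi_0:\mathbb R\to[0,1]$, supported in $(0,1)$, with maximum one. For an interval or box $Q$, let $\varphi_Q$ be the product of copies of $\varphi_0$ rescaled to the sides of $Q$. Write $\varphi$ for this function on $[0,1]^{t_j}$.

### D.1 The bias law and the steering variables

We define $\mu$, a base $\Lambda\ge8$, and an exponent $\kappa'$. We also define a *steering variable* $\xi$, which will move the input of a layer towards a singular point $y_0=3/8$. It is an affine function of $W(U_0),\dots,W(U_{R-1})$, where the $U_i$ are independent and uniform on $[0,1]$, and $W:\mathbb R\to[0,1]$ is $1$-periodic and $C^{R-1}$. This affine function maps $[0,1]^R$ into $[0,1/2]$.

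**The case $\kappa=1$.** Let $\mu$ be uniform, $\Lambda=8$ and $\kappa'=1$. Put $W(x)=(1+\cos2\pi x)/2$ and $\xi=W(U_0)/2$. Then
$$
\text{for every }y\in[0,\tfrac14],\quad y+\xi\text{ has density at least one on }(\tfrac14,\tfrac12). \tag{9}
$$

**The case $\kappa<1$.** Take a large integer $\Lambda$ such that $q=\lceil\Lambda^\kappa\rceil$ satisfies $2Jq<\Lambda$. Put $\kappa'=\log(2Jq)/\log\Lambda$. Then $\kappa<\kappa'<1$, and $\kappa'\to\kappa$ as $\Lambda\to\infty$. For $0\le i\le J$, define
$$
E_i=\Big\{\sum_{l\ge1}\iota_l\Lambda^{-l}:\ \iota_l\in\{0,1,\dots,i(q-1)\}\Big\}.
$$
Under $\mu$, the coordinates of $b$ are independent points of $\tau E_1$ with independent uniform digits. A prescribed string of $l$ digits has probability at most $q^{-l}\le\Lambda^{-\kappa l}$, so $\mu$ is $\kappa$-diffuse.

We need three properties of these sets.

- $E_1+E_i/\Lambda\subset E_{i+1}$ for $i<J$.
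- $E_J$ is covered by $O(\rho^{-\kappa'})$ intervals of length $\rho$, for $\rho\le1$.
- Every interval of length $\ell\le1$ contains a point at distance $\gtrsim\ell$ from $\tau E_J$. This holds because the digit $\Lambda-1$ never occurs.

The steering variable is built in the spirit of Whitney (1935). Let $\Xi$ be a smooth $1$-periodic function with values in $[0,Jq]$, equal to $\iota$ on $[2\iota,2\iota+1]/(2Jq)$ for each integer $0\le\iota<Jq$. Put
$$
W(x)=\sum_{l\ge0}\Lambda^{-Rl-1}\,\Xi\big((2Jq)^lx\big),\qquad \xi=y_0-\tau\sum_{i=0}^{R-1}\Lambda^{-i}W(U_i).
$$
Since $2Jq<\Lambda$, the function $W$ is $C^{R-1}$ and takes values in $[0,1]$.

Fix a point of $E_J$. By prescribing the first $l$ digits of each $U_i$ in base $2Jq$, we can make the coefficients of $\Lambda^{-1},\dots,\Lambda^{-Rl}$ in $\sum_i\Lambda^{-i}W(U_i)$ equal the digits of that point. This event has probability $(2Jq)^{-Rl}=\Lambda^{-\kappa'Rl}$, and both remaining tails lie in $[0,\Lambda^{-Rl}]$. Thus
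$$
\mathbb P(|y+\xi-y_0|\le\rho)\gtrsim\rho^{\kappa'}\qquad(y\in\tau E_J,\ 0<\rho\le1). \tag{10}
$$

In both cases, let $\gamma'_k,\zeta'_k,u'_k$ be defined by (3) and (4) with $\kappa'$ in place of $\kappa$.

### D.2 The outer layers

A *comb* of exponent $\eta\ge0$ is a function
$$
G(y)=\sum_ww^\eta\,\psi_w(y_2,\dots,y_t)\sum_{I\in\mathcal I_w}\varphi_I(y_1).
$$
Here $w$ runs through a decreasing geometric sequence in $(0,1]$. Each $\mathcal I_w$ is a finite family of intervals of length $w$, called *teeth*, and all teeth have disjoint interiors. The cutoff $\psi_w$ takes values in $[0,1]$, equals one on a set $\Omega_w$, and vanishes outside $\Omega_w+\prod_{i\ge2}[-w^{a_i},w^{a_i}]$. We obtain it by mollifying at these scales, and take $\psi_w=1$ if $t=1$.

A comb takes values in $[0,1]$ and is continuous if $\eta>0$. By Lemma B.3, it belongs to $\mathcal B_p^{\mathbf s}$ once (7) is verified.

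For each $k>j$, we choose $G_k\in\mathcal B_p^{\mathbf s^{(k)}}$ and numbers $\eta_k,\chi_k\ge0$ such that
$$
u'_{k-1}=\eta_ku'_k+\chi_k. \tag{11}
$$
We omit the index $k$ and write $u=u'_k$.

**Case 1: $\zeta'(u)=u$.** Take $G(y)=y_1$ and $(\eta,\chi)=(1,0)$.

**Case 2: $\zeta'(u)<u\le p$ and $\kappa=1$.** Take $(\eta,\chi)=(\underline s,0)$, where necessarily $\underline s<1$. Let $G$ be a Weierstrass function of $y_1$, scaled into $[0,1]$. We choose it to be $\eta$-Hölder, with oscillation $\gtrsim|I|^\eta$ on every interval $I\subset[0,1]$ (Falconer, 2003, Example 11.3). The Hölder bound gives $G\in\mathcal B_p^{\mathbf s}$.

**Case 3: $\zeta'(u)<u\le p$ and $\kappa<1$.** Take $(\eta,\chi)=(\gamma',0)$ and a comb with $\Omega_w=(\tau E_J)^{t-1}$. Its teeth are the maximal dyadic intervals $I\subset[0,1]$ satisfying $\operatorname{dist}(I,\tau E_J)\ge|I|$. By maximality, every point of a tooth of length $w$ is within $4w$ of $\tau E_J$. Hence $K_w\lesssim w^{-\kappa't^*}$, which gives (7).

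**Case 4: $\zeta'(u)<u$ and $u>p$.** Put $\vartheta=1\wedge p\tilde s$ and $(\eta,\chi)=(\alpha_+,\kappa'\vartheta t^*)$. By (A2), $\vartheta=1$ when $\kappa<1$. For $\rho=2^{-\nu}$ with $\nu\ge5$, put $w=\rho^{1/\vartheta}$. Take a comb with $\lfloor\rho/w\rfloor$ consecutive teeth of length $w$ starting at $y_0+\rho$, and with
$$
\Omega_w=\prod_{i\ge2}[y_0-\rho^{a_i},y_0+\rho^{a_i}].
$$
Then $K_w\lesssim w^{-(1-\vartheta)t^*}$. This gives (7), because $\alpha_+-(1-\vartheta)t^*/p=\alpha$.

In each case, (11) follows by substitution in (3).

### D.3 The model

Call the first $\bar t$ coordinates *working* coordinates. Before layer $j$, the layers copy them and the links halve them. The first output of layer $j$ is $h(z)$, where $z=(Z_{j,1},\dots,Z_{j,t_j})$. The function $h$, chosen in D.4, has period $2^{-J}$ in each variable.

For $k>j$, the first output of layer $k$ is $G_k(Z_{k,1},\dots,Z_{k,t_k})$. We choose the preceding link so that
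$$
(Z_{k,1},\dots,Z_{k,t_k})=O_k+\Lambda^{-1}g_{k-1,1}(Z_{k-1})\,\mathbf e_1,\qquad O_{k,i}=b_{k-1,i}+\xi_{k,i}.
$$

In Cases 1–3, $\xi_{k,i}=0$. In Case 4, each $\xi_{k,i}$ is a steering variable computed from its own group of $R$ further coordinates. These coordinates are copied and halved until layer $k-1$, which applies $y\mapsto W(2^Jy)$ to each of them. The link then forms $\xi_{k,i}$. All unused outputs of layers and links are zero.

The links have range in $[0,5/8]$. The identity and $W(2^J\cdot)$ lie in every Besov space involved, because they are $C^{R-1}$. If $p\ge2$, Case 4 does not occur, so the links are diagonal and $\bar t$ coordinates suffice.

For fixed $b$, a copied coordinate is uniform on an interval whose length is a multiple of $2^{-J}$. Hence $z$ is uniform modulo $2^{-J}$, the steering variables have the law described in D.1, and all these variables are independent.

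Define random functions on $[0,1]$ by $\Phi_j(v)=v$ and
$$
\Phi_k(v)=G_k\big(O_k+\Lambda^{-1}\Phi_{k-1}(v)\mathbf e_1\big).
$$
Then $f_b=\Phi_J(h(z))$. The effect of a bump of height $\delta$ is measured by
$$
V_b(\delta)=\mathbb E\,|\Phi_J(\delta\varphi(U))-\Phi_J(0)|^2 .
$$
The expectation is over the steering variables and an independent uniform $U\in[0,1]^{t_j}$.

**Lemma D.1.** For $0<\delta\le1/2$,
$$
\inf_{b\in\operatorname{supp}\mu}V_b(\delta)\gtrsim\delta^{u'_j},\qquad \int V_b(\delta)\,d\mu(b)\lesssim\delta^{u_j}\log^{2J-2}(1/\delta).
$$

*Proof.* For the upper bound, apply Corollary B.2 successively to layers $J,\dots,j+1$, with $\delta^{u_j}/2$ in place of $\delta$.

For the lower bound, fix $b\in\operatorname{supp}\mu$. Put $\delta_j=\delta$ and $\delta_k=\delta_{k-1}^{\eta_k}$. Say that $(\mathrm P_k)$ holds if there is a closed interval $I_k\subset[0,\delta]$ with the following properties.

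1. $\Phi_k(I_k)$ is an interval of length $\gtrsim\delta_k$.
2. On $I_k$, $|\Phi_k(v)-\Phi_k(v')|\lesssim\delta_k(|v-v'|/\delta)^{\lambda_k}$ for a fixed $\lambda_k>0$.
3. If $\kappa<1$, then $\min_{I_k}\Phi_k\in\tau E_{k-j}$.

The constants are independent of $b$, $\delta$ and the steering variables. Property $(\mathrm P_j)$ holds with $I_j=[0,\delta]$.

Fix $O_{j+1},\dots,O_{k-1}$ such that $(\mathrm P_{k-1})$ holds. We claim that $(\mathrm P_k)$ holds with probability $\gtrsim\delta_{k-1}^{\chi_k}$ over $O_k$. As $v$ ranges over $I_{k-1}$, the argument of $G_k$ covers the segment from $y$ to $y+\ell\mathbf e_1$, where
$$
y=O_k+\Lambda^{-1}\big(\min_{I_{k-1}}\Phi_{k-1}\big)\mathbf e_1,\qquad\ell\asymp\delta_{k-1}.
$$

In Cases 1 and 2, take $I_k=I_{k-1}$. Properties 1 and 2 follow from the oscillation and Hölder bounds for $G_k$. Property 3 is needed only in Case 1, where it follows from $E_1+E_{k-1-j}/\Lambda\subset E_{k-j}$.

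In Cases 3 and 4, it suffices to find $w\asymp\ell$ such that $[y_1,y_1+\ell]$ contains a tooth of length $w$ and $(y_2,\dots,y_t)\in\Omega_w$. Indeed, by continuity, some interval $I_k\subset I_{k-1}$ is then mapped onto that tooth. Along this part of the segment, $G_k$ has range $[0,w^\eta]$ and Lipschitz constant $O(w^{\eta-1})$. This gives all three properties.

In Case 3, every coordinate of $y$ lies in $\tau E_J$. Choose $x\in[y_1,y_1+\ell/2]$ at distance $\gtrsim\ell$ from $\tau E_J$, and a tooth containing $x$. Its length $w$ satisfies
$$
\tfrac14\operatorname{dist}(x,\tau E_J)\le w\le x-y_1\le\ell/2 .
$$
The tooth does not contain $y_1$, so it lies in $[y_1,y_1+\ell]$.

In Case 4, take the largest available $w\le\ell/4$, and put $\rho=w^\vartheta$. Then $w\asymp\ell$. The interval $[y_1,y_1+\ell]$ contains a tooth of length $w$ whenever
$$
y_1\in\big[y_0+\rho-3w,\ y_0+\rho+(\lfloor\rho/w\rfloor-1)w\big].
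$$
This window has length at least $\rho$ and lies in $(1/4,1/2)$. If $\kappa<1$, then $w=\rho$ and the window contains $[y_0-\rho,y_0+\rho]$. Apply (9) or (10) to each of the independent coordinates of $y$. The probability that $y_1$ lies in the window and $(y_2,\dots,y_t)\in\Omega_w$ is
$$
\gtrsim\prod_i\rho^{\kappa'a_i}=w^{\kappa'\vartheta t^*}\asymp\delta_{k-1}^{\chi_k}.
$$
This proves the claim.

Finally, suppose that $(\mathrm P_J)$ holds. Properties 1 and 2 imply $|I_J|\gtrsim\delta$. By property 1, some $v\in I_J$ satisfies $|\Phi_J(v)-\Phi_J(0)|\gtrsim\delta_J$. By property 2, this remains true on a subinterval of length $\gtrsim\delta$. Since $\varphi$ is Lipschitz with range $[0,1]$, the variable $\delta\varphi(U)$ falls in that subinterval with probability $\gtrsim1$. Integrating over $O_J,\dots,O_{j+1}$ and using (11) gives
$$
V_b(\delta)\gtrsim\delta_J^2\prod_{k=j+1}^J\delta_{k-1}^{\chi_k}=\delta^{u'_j}.\qquad∎
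$$

### D.4 The testing argument

We randomize all scales at once, as is usual for individual lower bounds (Györfi et al., 2002, Chapter 3).

*Step 1: The hidden layer.* In $[0,2^{-J}]^{t_j}$, choose disjoint slabs of widths $2^{-J-1}\nu^{-2}$. Put $v_\nu=2^{-\nu\underline s_j}$. A $2^{-\nu}$-box for layer $j$ has volume $v_\nu^{1/\tilde s_j}$. For all $\nu$ beyond some $\nu_0$, the $\nu$-th slab therefore contains a family $\mathcal R_\nu$ of
$$
M_\nu\asymp\nu^{-2}v_\nu^{-1/\tilde s_j}
$$
disjoint boxes of this kind.

For independent fair bits $\omega_Q$, let $h$ be the periodic extension of
$$
\sum_{\nu\ge\nu_0}v_\nu\sum_{Q\in\mathcal R_\nu}\omega_Q\varphi_Q .
$$
Lemma B.3 applies with $\eta=\underline s_j$. Thus $h$ is an admissible layer function, with norm bounded uniformly in $\omega$. The regression function is
$$
f_{b,\omega}=\Phi_J(0)+\sum_Q\omega_Q\Psi_Q ,
$$
where the $\Psi_Q$ have disjoint supports. For $Q\in\mathcal R_\nu$,
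$$
\|\Psi_Q\|^2=\Gamma_\nu:=2^{Jt_j}\,v_\nu^{1/\tilde s_j}\,V_b(v_\nu).
$$

*Step 2: The critical level.* By Lemma D.1, Markov's inequality and the Borel–Cantelli lemma, $\mu$-almost every $b$ satisfies $V_b(v_\nu)\le\nu^{2J}v_\nu^{u_j}$ for all large $\nu$. Fix such a $b$ in the support of $\mu$.

Put $C_0=e^{1/\sigma_0^2}-1$, and let $\nu=\nu(n)$ be the least level with
$$
C_0\,n\,2^{Jt_j}\,\nu^{2J}\,v_\nu^{u_j+1/\tilde s_j}\le\tfrac1{16}.
$$
For large $n$, we have $\nu\asymp\log n$ and $C_0n\Gamma_\nu\le1/16$, and $M_\nu$ exceeds a positive power of $n$. By minimality,
$$
v_\nu^{u_j}\asymp\big(n(\log n)^{2J}\big)^{-2s/(2s+1)} .
$$

Lemma D.1 also gives $M_\nu\Gamma_\nu\gtrsim\nu^{-2}v_\nu^{u'_j}$. If $\kappa=1$, then $u'_j=u_j$. If $\kappa<1$, then $u'_j\to u_j$ as $\Lambda\to\infty$, and we choose $\Lambda$ large in terms of $\varepsilon$. In both cases, for large $n$,
$$
\underline\epsilon_n^2\le M_\nu\Gamma_\nu/16 . \tag{12}
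$$

*Step 3: The probability of success.* Condition on the bits outside level $\nu$. Let $f^0$ be the regression function obtained by setting the bits of level $\nu$ to zero.

For a fixed function $\hat f$, consider the bit vectors with $\|\hat f-f_{b,\omega}\|\le\underline\epsilon_n$. By (12), any two of them differ in at most $M_\nu/4$ positions. By Hoeffding's inequality, they have total probability at most $e^{-M_\nu/8}$. Under $P_{f^0}$ the estimator is independent of these bits, so the same bound holds with $\hat f_n$ in place of $\hat f$.

Since $|f_{b,\omega}-f^0|\le1$, the likelihood ratio satisfies
$$
\mathbb E_{f^0}\Big(\frac{dP_{f_{b,\omega}}}{dP_{f^0}}\Big)^2=\Big(\int e^{(f_{b,\omega}-f^0)^2/\sigma_0^2}\,dP_X\Big)^n\le e^{C_0nM_\nu\Gamma_\nu}\le e^{M_\nu/16}.
$$
The Cauchy–Schwarz inequality now gives
$$
\mathbb E_\omega\,P_{f_{b,\omega}}\big(\|\hat f_n-f_{b,\omega}\|\le\underline\epsilon_n\big)\le e^{-M_{\nu(n)}/32}.
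$$

*Step 4: Fixing the model.* The last bound is summable in $n$. Hence, for $\mu$-almost every $b$, the probability of success tends to zero for almost every $\omega$. By Fubini's theorem, there is a single $\omega$ for which it tends to zero for $\mu$-almost every $b$. This $\omega$ defines the required model. ∎
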